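\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Fixed-batch queues with random rates]{A pure point Karlin--McGregor
formula for fixed-batch queues with independent random rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Markovian queue with batches of a fixed size $m$ and state
dependent rates, which is not reversible when $m>1$. The pairs of rates of the
different states are assumed to be independent, with uniformly bounded
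densities on a compact subset of $(0,\infty)^2$. This covers arbitrarily small
random perturbations of any rates that are bounded above and away from zero. We
prove that almost surely the quadrature measures of the associated
multi-orthogonal polynomials converge to purely atomic complex measures of
finite variation. The transition probabilities are then absolutely convergent
sums of exponential modes, and each mode with nonzero exponent is exponentially
localized. If the pairs are also identically distributed and $m>1$, the closure
of the set of atoms has positive area.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Queues whose server attends several customers at once go back to N. Bailey
\cite{Ba}. We deal with the variant in which every batch has exactly $m\ge1$
customers, as with a vehicle that leaves only when it is full. For constant
rates this is the system $M/M(m,m)/1$. Here the rates depend on the number $n$
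of customers present: an arrival occurs at rate $\lambda_n$ and, if $n\geq m$, a
batch leaves at rate $\mu_n$. Put $d_n=\lambda_n$ for $n<m$ and
$d_n=\lambda_n+\mu_n$ for $n\ge m$. The generator ${\bf A}=[a_{n,r}]$, indexed
by $\Z_+=\{0,1,\ldots\}$, has the nonzero entries
\[
a_{n,n+1}=\lambda_n,\qquad a_{n,n}=-d_n,\qquad a_{n,n-m}=\mu_n\quad(n\ge m).
\]
Our rates will be bounded, so the transition probability function is
$[P_{n,r}(t)]=e^{t{\bf A}}$.

When $m=1$, S. Karlin and J. McGregor \cite{KM} expressed $P_{n,r}(t)$ as an
integral of orthogonal polynomials. Their measure is a limit of quadrature
measures on the zeros of these polynomials (see also \cite{LR}). The limit
exists because those measures are positive. U. Fidalgo \cite{F} proposed to
extend this approach to $m>1$, for constant rates, with multi-orthogonal
polynomials and distributions on a starlike set. Such sets belong to the theory
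of recurrences with a constant diagonal \cite{AKS,AKV,DL}. The most general
formulas of this kind that we know for non-reversible banded chains are those of
\cite{BFM,Ma}. They rest on a positive bidiagonal factorization and have real
spectrum. For $m>1$ no shift ${\bf A}+c\,\mathbb I$ has such a factorization,
since its minor with rows $m-1,m$ and columns $0,m$ is negative.

With general rates there is neither symmetry nor positivity. The zeros are
complex, they may collide, and the quadrature weights may be arbitrarily large.
Cauchy's formula does give measures on any large circle, but they say nothing
about the queue. The question is whether the construction of Karlin and McGregor
itself survives. We show that it does for almost all rates, in the following
sense.

\medskip
\noindent{\bf (H)} \emph{The pairs $(\lambda_n,\mu_n)$, $n\in\Z_+$, are
independent and take values in $[a,b]^2$, where $0<a<b<\infty$. Each has a
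density bounded by the same constant $D$.}
\medskip

The values $\mu_0,\ldots,\mu_{m-1}$ play no role. The pairs need not have the
same law. For instance, we may take any rates in a compact subset of
$(0,\infty)$ and add to them independent uniform variables on $[0,\eta]$, with
$\eta>0$ as small as we like.

As in \cite{F}, define polynomials $Q_n$ and vector polynomials
${\bf q}_r=(q_{0,r},\ldots,q_{m-1,r})$ by
\begin{align}
(x+d_n)Q_n&=\lambda_nQ_{n+1}+\mu_nQ_{n-m},\label{recQ}\\
(x+d_r){\bf q}_r&=\mu_{r+m}{\bf q}_{r+m}+\lambda_{r-1}{\bf q}_{r-1},\label{recq}
\end{align}
for $n,r\ge0$. Here $Q_0=1$, $q_{j,r}=\delta_{j,r}$ for $0\le r<m$, and terms
with a negative index vanish. Let ${\bf A}_N$ be the leading $N\times N$ block of
${\bf A}$, whose eigenvalues are the zeros of $Q_N$. Put
$G^N(z)=(z-{\bf A}_N)^{-1}$. When these zeros are simple, the identities
\[
f_j^N(z):=G^N_{0,j}(z)=\int\frac{d\sigma_j^N(x)}{z-x},\qquad j=0,\ldots,m-1,
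\]
define complex measures $\sigma_j^N$ on them. These are the simultaneous Gauss
quadrature measures (compare \cite{CV}).

\begin{theorem}\label{measures}
Assume {\rm (H)}. Almost surely the following statements hold.
\begin{enumerate}
\item For $N>2m$ the zeros of $Q_N$ are simple. The measures $\sigma_j^N$ have
bounded total variation and converge weakly, as $N\to\infty$, to purely atomic
measures $\sigma_j$ on the disk $|x+2b|\le 2b$. Moreover
\begin{equation}\label{biorth}
\int Q_n(x)\sum_{j=0}^{m-1}q_{j,r}(x)\,d\sigma_j(x)=\delta_{n,r},
\qquad n,r\in\Z_+.
\end{equation}
\item Let $\Sigma$ be the set of points that are atoms of some $\sigma_j$. For
each $\varepsilon>0$, the masses $\max_j|\sigma_j(\{x\})|$ of the points
$x\in\Sigma$ with $|x|\ge\varepsilon$, listed in decreasing order, decay
exponentially.
\item Put $\mathcal L_r(x)=\sum_j q_{j,r}(x)\,\sigma_j(\{x\})$. For each
$x\in\Sigma\setminus\{0\}$ there are $c,C>0$ and zeros $x_N$ of $Q_N$ such that
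$|x_N-x|\le Ce^{-cN}$ and
\[
|Q_n(x)\mathcal L_n(x)|\le Ce^{-cn},\qquad
\sum_{n=0}^\infty Q_n(x)\mathcal L_n(x)=1.
\]
\end{enumerate}
\end{theorem}

By (3), the matrix $[Q_n(x)\mathcal L_r(x)]$ is a rank one idempotent on which
${\bf A}$ acts, from either side, as multiplication by $x$. It is localized in
the sense that its diagonal decays exponentially, a property that is invariant
under diagonal conjugations of ${\bf A}$. Our main result says that these
localized modes, together with a possible steady state, are complete.

\begin{theorem}\label{main}
Assume {\rm (H)}. Almost surely, for all $n,r\in\Z_+$,
\begin{equation}\label{KMformula}
P_{n,r}(t)=\sum_{x\in\Sigma}e^{xt}\,Q_n(x)\,\mathcal L_r(x),
\end{equation}
and the series converges absolutely and uniformly for $t\ge0$. The queue is
positive recurrent if and only if $0\in\Sigma$, and then $\mathcal L_r(0)$ is its
steady state. If $0\notin\Sigma$, it is recurrent if and only if
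$\sum_{x\in\Sigma}|\sigma_0(\{x\})/x|=\infty$.
\end{theorem}

Constant rates $(\lambda,\mu)$ lead to the starlike set
\[
S(\lambda,\mu)=-\lambda-\mu+\bigcup_{k=0}^m e^{2\pi ik/(m+1)}
\Big[0,\ \tfrac{m+1}{m}\,(m\mu\lambda^m)^{1/(m+1)}\Big].
\]
Disorder, however weak, spreads this star into a two-dimensional set.

\begin{theorem}\label{area}
Assume {\rm (H)}, and suppose that the pairs $(\lambda_n,\mu_n)$ have a common
law. Almost surely $\overline\Sigma$ contains $S(\lambda,\mu)$ for every
$(\lambda,\mu)$ in the support of that law. In particular, if $m>1$, then
$\overline\Sigma$ has positive area.
\end{theorem}

\begin{remark}
We claim nothing for a prescribed deterministic sequence of rates. We also use no
result of \cite{F}. The assertion made there that the queue is always transient
for $m>1$ conflicts with the classical stability condition $\lambda<m\mu$, and
the arms of our star have a different length.
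\end{remark}

For $m=1$, pure point spectrum is the familiar Anderson localization of Jacobi
matrices (see \cite{KS}), and completeness of the modes is given by the spectral
theorem. For non-self-adjoint random matrices, Goldsheid and Khoruzhenko
\cite{GK} proved convergence of the eigenvalue distribution in the tridiagonal
case. Basak, Vogel and Zeitouni \cite{BVZ} proved localization of eigenvectors
of finite noisy Toeplitz matrices. These works do not give an expansion in
eigenfunctions, and we know of no earlier one for weak real disorder and a
two-dimensional spectrum.

Section \ref{aux} contains three estimates. Consecutive resolvents are
exponentially close in a fractional mean, as in the method of \cite{AM}. The
zeros of $Q_N$ are polynomially separated away from the origin, which is our
substitute for Minami's estimate \cite{Mi}. Near the origin, where the noise
degenerates, the quadrature weights are bounded for all rates. In Section
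\ref{proofs} we combine these facts and prove the theorems by following each zero
as $N$ grows, in the spirit of \cite{GS}.

\section{Necessary auxiliary results}\label{aux}

We assume (H). Fix a small $\varepsilon>0$ with
$4b+\varepsilon\le1/\varepsilon$, and put
$K=\{\varepsilon\le|z|\le1/\varepsilon\}$. The positive constants $c,C$ depend
only on $m,a,b,D,\varepsilon$ and may change from line to line. We write
$X\asymp Y$ for $cY\le X\le CY$. Area measure is $dA$, and $\E_n$ denotes
integration over $(\lambda_n,\mu_n)$ alone.

\subsection{Linear operators and their properties}

Put $\alpha_n=1/\lambda_n$ and $\beta_n=\mu_n/\lambda_n$. These pairs lie in a
compact rectangle of $(0,\infty)^2$ and have densities bounded by some $D'$. For
$n\ge m$ the recurrence \eqref{recQ} reads
\begin{equation}\label{recu}
u_{n+1}=(1+\beta_n+\alpha_nz)u_n-\beta_nu_{n-m}.
\end{equation}
In terms of the state vectors ${\bf u}_n=(u_{n-m},\ldots,u_n)^\top$ this is
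${\bf u}_{n+1}=M_n{\bf u}_n$. The transfer matrices $M_n=M(\alpha_n,\beta_n)$ and
their inverses are bounded for bounded $z$. With ${\bf e}=(0,\ldots,0,1)^\top$
we have $\partial M/\partial\alpha=z\,{\bf e}{\bf e}^\top$. We write
$M_{k,n}=M_{k-1}\cdots M_n$.

The second kind polynomials $Q_{n,j}$ vanish for $n\le j$, have
$Q_{j+1,j}=\alpha_j$, and satisfy \eqref{recQ} for $n>j$. Applying $z-{\bf A}_N$
shows that
\begin{equation}\label{green}
G^N_{n,j}=Q_n\,\frac{Q_{N,j}}{Q_N}-Q_{n,j},\qquad n,j<N.
\end{equation}
Consequently
\begin{equation}\label{product}
G^N_{0,n}G^N_{n,j}=G^N_{n,n}\,(f_j^N-f_j^n),\qquad j<m\le n<N.
\end{equation}
The zeros of $Q_N$ lie in $|x+2b|\le2b$ by Gershgorin's theorem, and $Q_N(0)=1$.
If they are simple, the residue $\Pi^N(x)$ of $G^N$ at a zero $x$ has rank one
and trace one. Its columns and rows are right and left eigenvectors, so
\eqref{recQ} and \eqref{recq} give
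\begin{equation}\label{residue}
\Pi^N_{n,r}(x)=Q_n(x)\sum_{j=0}^{m-1}q_{j,r}(x)\,\sigma^N_j(\{x\}),\qquad n,r<N.
\end{equation}

For $S\subset\{0,\ldots,N-1\}$, let $p_S$ be the minor of $z-{\bf A}_N$ obtained
by deleting the rows and columns in $S$. Put
$p=p_\emptyset=\lambda_0\cdots\lambda_{N-1}Q_N$. For fixed $z\ne0$ these minors
are nonzero polynomials in the rates, so almost surely none of them vanishes. For
$n\ge m$ put
\[
h_n=\frac{1-Q_{n-m}/Q_n}{z},\qquad \theta_n=\min(1,|\im h_n|).
\]
These depend only on the rates of the states below $n$.

\begin{lemma}\label{averaging}
Let $z\in K$, $n\notin S$ and $g=p_{S\cup\{n\}}/p_S$.
\begin{enumerate}
\item For $0<s<1$ we have $\E_n|g|^s\le C_s$. In particular
$\E_n|G^N_{n,n}|^s\le C_s$.
\item If $m\le n$, $S\subset(n,N)$ and $1<s\le3/2$, then
$\E_n|g|^s\le C_s\,\theta_n^{-2(s-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(u_k)$ vanish on $S$ and at $N$, have $u_n=1$, and solve the equations
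\eqref{recQ} of all the states $k<N$ outside $S\cup\{n\}$. It does not depend on
$(\alpha_n,\beta_n)$, and
\[
1/g=\lambda_n\big(\alpha_nz+\beta_n(1-u_{n-m})+1-u_{n+1}\big),
\]
where the term with $\beta_n$ is absent if $n<m$. Integrating over $\alpha_n$
shows that $|g|>t$ has conditional probability at most $C/t$. This gives (1).

In case (2) we have $u_k=Q_k/Q_n$ for $k\le n$, so $1/g$ equals
$\lambda_n(z(\alpha_n+\beta_nh_n)+1-u_{n+1})$. The map
$(\alpha,\beta)\mapsto\alpha+\beta h_n$ has Jacobian $|\im h_n|$. Hence the same
probability is at most
$C\min(t^{-1},t^{-2}\theta_n^{-1})\le Ct^{-1-\kappa}\theta_n^{-\kappa}$ for every
$\kappa\in[0,1]$. Take $\kappa=2(s-1)$.
\end{proof}

\subsection{On the products of transfer matrices}

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ denote singular values, and put
$\gamma(M)=\varsigma_2(M)/\varsigma_1(M)=\|\wedge^2M\|/\|M\|^2$. For identically
distributed factors, the decay of $\gamma$ along a product is the subject of
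\cite{GM,GR}. Non-stationary products are treated in \cite{Go,GoK} for the growth
of the norm, and in \cite{AFGQ,BDQ} for gaps between singular values under
non-degenerate noise. Our noise moves only two entries, so we give a direct
proof. The use of limit points of least rank comes from \cite{GM}.

Let $\mathcal P$ be the weakly compact set of all laws on our rectangle with
density at most $D'$. In this subsection the laws of the pairs
$(\alpha_n,\beta_n)$ form an arbitrary sequence in $\mathcal P$. A \emph{block}
is a product of $\ell=2m+1$ consecutive transfer matrices.

\begin{lemma}\label{block}
Let $z\in K$ and let $B$ be a block.
\begin{enumerate}
\item Fix its parameters $\beta_k$ and a vector ${\bf u}\ne0$. As the $\alpha_k$
range over $\C$, the vectors $B{\bf u}$ fill a dense subset of $\C^{m+1}$.
\item For fixed nonzero matrices or vectors $X,Y$ of compatible sizes,
\[
\E\|XBY\|^{-1/2}\le C(\|X\|\,\|Y\|)^{-1/2}.
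\]
\end{enumerate}
\end{lemma}

\begin{proof}
Number the steps so that ${\bf u}=(u_{-m},\ldots,u_0)^\top$. If $u_k=0$, then
$u_{k+1}=-\beta_ku_{k-m}$. So there is a first $j\in[0,m]$ with $u_j\ne0$. By
choosing $\alpha_j,\alpha_{j+1},\ldots$ in turn, we can give
$u_{j+1},\ldots,u_{2m+1}$ any nonzero values. This proves (1).

For suitable top singular vectors $\phi,\psi$ of $X,Y$ we have
$\|XBY\|\ge\|X\|\|Y\||\phi^*B\psi|$. The polynomial $\phi^*B\psi$ is affine in
each $\alpha_k$, and it is nonzero by (1). By compactness in
$(\phi,\psi,z,\beta)$, one of its coefficients has modulus at least $c$. On a
bounded interval,
$\int|\zeta\alpha+\zeta'|^{-1/2}d\alpha\le C\max(|\zeta|,|\zeta'|)^{-1/2}$.
Applying this to each $\alpha_k$ gives (2).
\end{proof}

For $\nu=(\nu_n)\in\mathcal P^{\Z_+}$, a \emph{$\nu$-product} is a matrix
$M(\alpha_{k-1},\beta_{k-1})\cdots M(\alpha_0,\beta_0)$ with $k\ge0$ and
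$(\alpha_n,\beta_n)\in\operatorname{supp}\nu_n$ for each $n<k$. If
$\nu^i\to\nu$, then every $\nu$-product is a limit of $\nu^i$-products.

\begin{lemma}\label{proximal}
For every $z\in K$ and every $\nu$, the infimum of $\gamma$ over the
$\nu$-products is zero.
\end{lemma}

\begin{proof}
Fix $z$. Let $r\le m+1$ be the least positive integer such that, for every $\nu$,
the infimum of $\varsigma_{r+1}/\varsigma_1$ over the $\nu$-products is zero.
Here $\varsigma_{m+2}=0$. Suppose that $r\ge2$. Take $\nu$-products approaching
this infimum. Along a subsequence, the normalized products and the sequences of
unused laws both converge. This proves:

\smallskip
$(*)$ For every $\nu$ there are $\nu'$, an isometry $T':\C^r\to\C^{m+1}$ and a
nonzero $r\times(m+1)$ matrix $Y$ such that, for each $\nu'$-product $M'$, the
matrix $M'T'Y$ is a limit of positive multiples of $\nu$-products.
\smallskip

For a sequence $\nu$ and an isometry $T:\C^r\to\C^{m+1}$ put
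\[
\mathcal C(\nu,T)=\{v\in\C^r:\ \|MTv\|^r\le\|\wedge^r(MT)\|
\text{ for all $\nu$-products }M\}.
\]
This is a closed convex subset of the unit ball. Its indicator function is upper
semicontinuous in $(\nu,T)$, and so is its volume by Fatou's lemma. Hence the
volume attains a maximum.

The maximum is positive. Indeed, since $r$ is minimal, there is a $\nu$ whose
products all have $\varsigma_r/\varsigma_1$ above a positive constant. With $(*)$
applied to this $\nu$, the same bound holds for all $M'T'Y$. So $Y$ has rank $r$,
and $\varsigma_r/\varsigma_1$ is bounded below on the matrices $M'T'$. Thus
$\mathcal C(\nu',T')$ contains a ball.

Now let $\mathcal C=\mathcal C(\nu,T)$ have maximal volume. Apply $(*)$ to the
shifted sequence $(\nu_{n+\ell})$. For a $\nu$-product $B$ of length $\ell$ put
$H=YBT$. For $v\in\mathcal C$ and every $\nu'$-product $M'$,
\[
\|M'T'Hv\|^r\le|\det H|\;\|\wedge^r(M'T')\|.
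\]
If $H\neq0$, it follows that $H$ is invertible and that the volume preserving map
$|\det H|^{-1/r}H$ sends $\mathcal C$ into $\mathcal C(\nu',T')$. By maximality
it is onto. So for two nonzero matrices $H,\widetilde H$ of this form, a multiple
of $H^{-1}\widetilde H$ preserves the convex body $\mathcal C$. Therefore
$H^{-1}\widetilde H$ is diagonalizable, with eigenvalues of equal modulus.

By Lemma \ref{block}(1), some $\partial H/\partial\alpha_k$ is a nonzero
polynomial in the parameters. Its rank is at most one. The supports have positive
area, so by Fubini's theorem we can choose $B$ such that $H\ne0$,
$\partial H/\partial\alpha_k\ne0$, and $\alpha_k$ can be replaced by $\alpha_k+t$
within the support for infinitely many real $t$. For these $t$ we have
$H^{-1}\widetilde H=\mathbb I+tZ$, where $Z$ has rank one. Since $r\ge2$, the
eigenvalues are $1$ and $1+t\operatorname{tr}Z$. They have equal modulus for
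infinitely many $t$, so $\operatorname{tr}Z=0$. But then $\mathbb I+tZ$ is not
diagonalizable for $t\ne0$. This contradiction shows that $r=1$.
\end{proof}

\begin{proposition}\label{gap}
For $z\in K$, $n\ge m$ and $k\ge0$ we have
$\E\,\gamma(M_{n+k,n})^{1/4}\le Ce^{-ck}$.
\end{proposition}

\begin{proof}
Let $e_k(z)\le1$ be the supremum of this expectation over all sequences of laws.
It is continuous in $z$. Since
$\|\wedge^2(XBY)\|\le C\|\wedge^2X\|\|\wedge^2Y\|$, Lemma \ref{block}(2) gives,
for a block $B$ and fixed invertible $X,Y$,
\begin{equation}\label{sandwich}
\E\,\gamma(XBY)^{1/4}\le C_0\,\gamma(X)^{1/4}\gamma(Y)^{1/4}.
\end{equation}
Thus $e_{k+\ell+k'}\le C_0e_ke_{k'}$. As $K$ is compact, it suffices to find for
each $z$ a $k$ with $C_0e_k(z)<1/2$.

Fix $z$ and $\eta>0$. Let $O_i$ be the set of $\nu$ for which, for some $k\le i$,
the random product of length $k$ has $\gamma<\eta$ with probability greater than
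$1/i$. The sets $O_i$ are open and increasing, and they cover
$\mathcal P^{\Z_+}$ by Lemma \ref{proximal}. By compactness, one $O_i$ is the
whole space.

Split a product of length $J(i+2\ell)$ into $J$ equal segments. Each segment
contains a test product, with a block on each side, that has $\gamma<\eta$ with
probability greater than $1/i$. Condition on all the test products. If one of them
has $\gamma<\eta$, apply \eqref{sandwich} to the two blocks around the first such
one. We obtain
\[
e_{J(i+2\ell)}(z)\le C_0^2\eta^{1/4}+(1-1/i)^J.
\]
Choose $\eta$ small and then $J$ large.
\end{proof}

\begin{corollary}\label{close}
Let $z\in K$ and let $N$ be large. Then $\E|F(z)|^{1/16}\le Ce^{-cN}$ for each of
the functions
\begin{align}
F&=G^{N+1}_{i,j}-G^N_{i,j},&& i=0,\ j<m,\quad\text{or}\quad i=j\le N/2,
\label{F1}\\
F&=G^N_{0,n}G^N_{n,j},&& j<m,\quad N/2\le n<N.\label{F2}
\end{align}
\end{corollary}

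\begin{proof}
In case \eqref{F1} put $k=\max(j+1,m)$ and $M=M_{N+1,k}$. Let ${\bf u}$ be the
state vector of $(Q_n)$ at time $k$. It is nonzero and independent of $M$, and
$|Q_i|\le\|{\bf u}\|$. The state vector of $(Q_{n,j})$ at time $k$ is bounded. By
\eqref{green},
\[
|F|=|Q_i|\,\frac{|Q_NQ_{N+1,j}-Q_{N+1}Q_{N,j}|}{|Q_NQ_{N+1}|}
\le C\gamma(M)\,\frac{\|M\|\|{\bf u}\|}{|Q_N|}\,
\frac{\|M\|\|{\bf u}\|}{|Q_{N+1}|}.
\]
Write $M=B'XB$ with blocks $B,B'$. Both $Q_N$ and $Q_{N+1}$ are coordinates of
$B'XB{\bf u}$, and $\|M\|\le C\|X\|$. Two applications of Lemma \ref{block}(2)
show that the last two fractions have bounded moments of order $1/2$. H\"older's
inequality and Proposition \ref{gap} give $\E|F|^{1/8}\le Ce^{-cN}$.

Summing these bounds gives $\E|f_j^N-f_j^n|^{1/8}\le Ce^{-cn}$. Case \eqref{F2}
now follows from \eqref{product}, Lemma \ref{averaging}(1) and the
Cauchy--Schwarz inequality.
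\end{proof}

\subsection{On the zeros of $Q_N$}

The following inequality detects two close zeros without any hypothesis on the
positions of the other zeros.

\begin{lemma}\label{electro}
Let $p$ be a polynomial of degree $N$ with simple zeros, and let $1<s<2$. If two
of its zeros $x,x'$ satisfy $\delta=|x-x'|<\varepsilon/N^2$, then
\[
\delta^{-2(s-1)}\le C_s\int_{|z-x|<\varepsilon}|p''/p|^s\,dA.
\]
\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_N$ be the zeros. The residue of $p''/p$ at $x_k$ is
$2\sum_{l\ne k}(x_k-x_l)^{-1}$. So for a compactly supported Lipschitz function
$\varphi$, the Cauchy--Pompeiu formula gives
\[
\sum_{k\ne l}\frac{\varphi(x_k)-\varphi(x_l)}{x_k-x_l}
=-\frac1\pi\int\frac{p''}{p}\,\bar\partial\varphi\,dA .
\]
Take $\varphi=\psi_\delta-\psi_\varepsilon$, where
$\psi_t(z)=(z-x)/\max(|z-x|,t)$ is the nearest point projection of $(z-x)/t$ onto
the closed unit disk. Projections onto convex sets are monotone, so every
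difference quotient of $\psi_\delta$ has nonnegative real part. The one for the
pair $x,x'$ equals $1/\delta$, and it occurs twice. The difference quotients of
$\psi_\varepsilon$ have modulus at most $1/\varepsilon$. Finally,
$|\bar\partial\varphi|=1/(2|z-x|)$ on $\delta<|z-x|<\varepsilon$, and
$\bar\partial\varphi=0$ elsewhere. Thus
\[
\frac1\delta\le\frac2\delta-\frac{N^2}{\varepsilon}
\le\frac1{2\pi}\int_{\delta<|z-x|<\varepsilon}\frac{|p''/p|}{|z-x|}\,dA
\le C_s\,\delta^{1-2/s}\Big(\int_{|z-x|<\varepsilon}|p''/p|^sdA\Big)^{1/s}.
\qedhere
\]
\end{proof}

One real random parameter only controls moments of order less than one. To go
beyond order one we use both rates of each state.

\begin{lemma}\label{moment}
There is $s\in(1,2)$ such that $\E\int_K|Q_N''/Q_N|^s\,dA\le CN^{2s}$ for all
$N>2m$.
\end{lemma}

\begin{proof}
Fix $z\in K$ with $y=\im z\ne0$.

\emph{Step 1: negative moments of $\theta_n$.} Integrating over $\alpha_k$ gives
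$\Pr(|Q_k/Q_{k+1}|>t)\le C/t$. By \eqref{recQ} it follows that
$\Pr(|Q_n/Q_{n-1}|>t)\le Ct^{-1/m}$.

Let $n\geq m$ and $\alpha=\alpha_{n-1}$. We can write
\[
Q_n/Q_{n-1}=z(\alpha-\zeta),\qquad h_n=1/z-\zeta'/(\alpha-\zeta),
\]
where $\zeta,\zeta'$ do not depend on $\alpha$. Then $|\alpha-\zeta|^2\im h_n$ is
a real quadratic polynomial in $\alpha$ with leading coefficient $-y/|z|^2$.
Hence
\[
\Pr(|\im h_n|<\eta)\le C(\eta t^2/|y|)^{1/2}+Ct^{-1/m}.
\]
For $\eta<|y|$, the choice $t=(|y|/\eta)^{1/4}$ gives the bound
$C(\eta/|y|)^{1/(4m)}$. Therefore
\begin{equation}\label{theta}
\E\,\theta_n^{-\kappa}\le C|y|^{-\kappa},\qquad 0<\kappa\le1/(8m).
\end{equation}

\emph{Step 2: ratios of minors.} Let $S\supset\{0,\ldots,m\}$ have at most $2m+3$
elements. Then
\[
p_S/p=\prod_{n\in S}g_n,\qquad g_n=p_{S\cap[n,N)}/p_{S\cap(n,N)},
\]
and $g_n$ does not depend on the rates of the elements of $S$ above $n$.
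Integrating in decreasing order of $n\in S$ and using Lemma \ref{averaging}(1), we
get
\begin{equation}\label{low}
\E|p_S/p|^{s}\le C_s,\qquad 0<s<1.
\end{equation}

Let $Y_k$ be the product of the $g_n$ over the $k$ smallest elements of $S$. We
claim that $\E|Y_k|^{s_k}\le C|y|^{-C}$ for some $s_k>1$ depending only on $k$ and
$m$. For $n<m$ we have $g_n=1/(z+\lambda_n)$, which settles the case $k\le m$. If
$n\ge m$ is the next element of $S$, Lemma \ref{averaging}(2) and H\"older's
inequality give
\[
\E|Y_kg_n|^{s}\le C_s\,\big(\E|Y_k|^{s_k}\big)^{s/s_k}
\big(\E\,\theta_n^{-2(s-1)s_k/(s_k-s)}\big)^{1-s/s_k}.
\]
If $s>1$ is close enough to $1$, then \eqref{theta} applies. This proves the
claim.

So $\E|p_S/p|^{s_*}\le C|y|^{-C_*}$ for some $s_*>1$. Interpolate between this
bound and \eqref{low} with exponent $1-\tau$. For $s=1+\tau$ we get a bound
$C_\tau|y|^{-2\tau C_*/(s_*-1+\tau)}$. Fixing $\tau$ small,
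\begin{equation}\label{high}
\E|p_S/p|^s\le C|y|^{-1/2}.
\end{equation}

\emph{Step 3: conclusion.} The recurrence gives
\[
Q_N=\lambda_mQ_{m+1}Q_{N,m}-\sum_{k=m+1}^{2m}\mu_kQ_{k-m}Q_{N,k},\qquad
Q_{N,k}=\frac{p_{\{0,\ldots,k\}}}{\lambda_k\cdots\lambda_{N-1}}.
\]
So $p$ is a combination of the minors $p_{\{0,\ldots,k\}}$, $m\le k\le2m$, whose
coefficients are bounded on $K$ together with their first two derivatives. Also
$p_S'=\sum_{n\notin S}p_{S\cup\{n\}}$. Hence $|p''|\le C\sum_S|p_S|$, where the
sum has at most $CN^2$ terms and each $S$ is as in Step 2. Now apply Minkowski's
inequality and integrate \eqref{high} over $K$.
\end{proof}

\begin{proposition}\label{separation}
Almost surely the zeros of $Q_N$ are simple for all $N>2m$. Moreover, for all
large $N$, each zero $x$ with $|x|\ge2\varepsilon$ is at distance at least
$N^{-C}$ from the other zeros.
\end{proposition}

\begin{proof}
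At a multiple zero, $Q_N''/Q_N$ has a double pole and is not locally in $L^s$.
Since $Q_N(0)\neq0$ and $\varepsilon$ is arbitrary, Lemma \ref{moment} gives the
first assertion. By the Borel--Cantelli lemma,
$\int_K|Q_N''/Q_N|^sdA\le N^{2s+2}$ for all large $N$. Now apply Lemma
\ref{electro}.
\end{proof}

\subsection{On the resolvent functions near the origin}

This subsection is deterministic, and its constants depend only on $m,a,b$. The
positivity of second compounds that we use is familiar from cyclic feedback
systems \cite{MS}.

\begin{proposition}\label{origin}
There is $\rho>0$ with the following property. Suppose that the rates lie in
$[a,b]$, that $N\ge C$, and that the zeros of $Q_N$ are simple. Then the zeros $x$
with $|x|<\rho$ are real, and
\[
|\sigma_j^N(\{x\})|\le C\sigma_0^N(\{x\}),\qquad
\sum_{|x|<\rho}\sigma_0^N(\{x\})\le C.
\]
\end{proposition}

\begin{proof}
Let $u_n=\tau_1Q_n+\tau_2Q_{n,0}$ with real $(\tau_1,\tau_2)\ne0$. The main point
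is that $u_N(z)\ne0$ for all small $z=x+iy$ with $y>0$.

Put $u_{-m}=-\tau_2\alpha_0$ and $u_k=0$ for $-m<k<0$. For $0\le n<m$ define $M_n$
by $u_{n+1}=(1+\alpha_nz)u_n-u_{n-m}$. Then ${\bf u}_{n+1}=M_n{\bf u}_n$ for all
$n\ge0$, and ${\bf u}_0$ is real and nonzero. Every step has the form
$u_{n+1}=\xi_nu_n-\eta_nu_{n-m}$, with $\eta_n>0$ and $\im\xi_n=\alpha_ny$.

\emph{Step 1: positivity.} In the coordinates $w_{i,k}$, $n-m\le i<k\le n$, the
matrix $\Lambda_n(z)=\wedge^2M_n$ keeps the coordinates with $i>n-m$ and creates
the new ones
\[
w_{i,n+1}=\xi_nw_{i,n}+\eta_nw_{n-m,i},\qquad n-m<i\le n,
\]
where $w_{n,n}=0$. So $\Lambda_n(x)\ge0$ for small real $x$.

Its pattern of positive entries describes two tokens at different places of the
cycle $\Z/(m+1)$. Both move back one place, except that a token at place $m$ may
wait if the other one is not at place $0$. Waiting changes the gap between the
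tokens by one, so the pattern is irreducible. For $m\ge2$ there are closed walks
of length $m+1$ (no token waits) and $m+2$ (each waits once). For $m=1$ there is a
single pair. So the pattern is primitive. Hence there is $k_0$ such that every
product of $k_0$ consecutive $\Lambda_n(x)$ has all its entries in $[c,C]$.

Let ${\bf w}_n(z)$ have the coordinates $Q_iQ_{k,0}-Q_kQ_{i,0}$. It represents the
plane $V_n(z)$ of all state vectors of complex combinations of the two solutions.
We have ${\bf w}_{n+1}=\Lambda_n{\bf w}_n$ and ${\bf w}_0\ge0$. Matrices with
entries in $[c,C]$ contract Hilbert's projective metric uniformly \cite{Bi}. So
long products of the $\Lambda_n(0)$, once normalized, are uniformly close to rank
one matrices with entries bounded below. For a fixed large length, these products
therefore halve distances in complex projective space near the nonnegative
directions. Replacing $0$ by $z$ moves the images by $O(|z|)$. By induction,
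\begin{equation}\label{plane}
\operatorname{dist}(V_n(z),V_n(0))\le C|z|\qquad\text{for all }n\ge0.
\end{equation}

At $z=0$ we have $Q_n=1$ for $n\ge0$, and $S_n=Q_{n,0}(0)$ is nondecreasing. For
$n\ge m$ put $\Delta_n=S_{n+1}-S_n=\beta_n(S_n-S_{n-m})>0$. For $n<m$ put
$\Delta_n=\Delta_m$. Then
$\Delta_{n+1}\asymp\Delta_n\asymp\|{\bf w}_n(0)\|$.

\emph{Step 2: a summation formula.} Let ${\bf b}_n$ have the coordinates
$\im(\bar u_iu_k)$. Then ${\bf b}_0=0$ and
${\bf b}_{n+1}=\Lambda_n(x){\bf b}_n+y\alpha_n{\bf g}_n$. Here ${\bf g}_n$ has the
entry $\re(\bar u_iu_n)$ at the pair $(i,n+1)$, $n-m<i\le n$, and zeros elsewhere.
Let ${\bf v}_N$ be the row vector that selects the pair $(N-1,N)$, and put
${\bf v}_n={\bf v}_{n+1}\Lambda_n(x)\ge0$. We get
\begin{equation}\label{sum}
\im(\bar u_{N-1}u_N)=y\sum_{n=0}^{N-1}t_n,\qquad
t_n=\alpha_n{\bf v}_{n+1}{\bf g}_n.
\end{equation}
The norms $v_n=\|{\bf v}_n\|$ satisfy $v_{n+1}\asymp v_n$. For $n\le N-k_0$, all
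the entries of ${\bf v}_n$ are comparable to $v_n$.

Fix a large integer $J$ and let $N\ge3J$. Below, $c$ and $C$ do not depend on $J$,
and $o(\cdot)$ refers to $z\to0$ for fixed $J$, uniformly in everything else. Each
entry of $\Lambda_n(x)$ is $1+O(x)$ times the same entry of $\Lambda_n(0)$. So
${\bf v}_k{\bf w}_k(0)=(1+o(1)){\bf v}_n{\bf w}_n(0)$ for $|k-n|\le J$. For small
$z$ this gives
\begin{equation}\label{balance}
v_k\Delta_k\asymp v_n\Delta_n,\qquad |k-n|\le J,
\end{equation}
where the last $k_0$ indices cost only a constant factor.

\emph{Step 3: the sum is positive.} Call $n$ \emph{bad} if
$\re(\bar u_iu_n)<0$ for some $i$ with $n-m<i<n$. Necessarily $i\ge0$. If $n$ is
not bad, then $t_n\ge0$. If no index is bad, the sum in \eqref{sum} is positive
because $(u_0,u_1)\ne0$.

Let $n$ be bad, with $i$ as above. By \eqref{plane} there are complex numbers
$\zeta_1,\zeta_2$ such that
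\[
u_k=\zeta_1+\zeta_2S_k+o(\|{\bf u}_n\|),\qquad k\ge0,\quad|k-n|\le2J+m.
\]
Badness implies $|u_n|<|u_i-u_n|$, and hence
$\|{\bf u}_n\|\le C|\zeta_2|\Delta_n$. In particular $\zeta_2\ne0$. Write
$-\zeta_1/\zeta_2=\xi+i\eta$. For $j,k$ in the same range,
\begin{equation}\label{quadratic}
\re(\bar u_ju_k)=|\zeta_2|^2\big((S_j-\xi)(S_k-\xi)+\eta^2+o(\Delta_n^2)\big).
\end{equation}
Taking $(j,k)=(i,n)$ shows that $\xi$ is within $o(\Delta_n)$ of $[S_i,S_n]$.

Now let $k\ge0$ satisfy $2m<|k-n|\le2J$. The points $S_j$ with $j\ge0$ and
$k-m<j\le k$ all lie on the same side of $[S_i,S_n]$. Their distance from it is at
least $c(\Delta_n+\Delta_k)$, because the increments between them and the interval
include one comparable to $\Delta_n$ and one comparable to $\Delta_k$. By
\eqref{quadratic}, $k$ is not bad and
$|u_k|^2\ge c|\zeta_2|^2\Delta_n\Delta_k$. If also $|k-n|\le J$ and $k<N-k_0$,
then \eqref{balance} yields
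\[
t_k\ge cv_k|u_k|^2\ge cv_n|\zeta_2|^2\Delta_n^2\ge cv_n\|{\bf u}_n\|^2\ge c|t_n|.
\]
Each bad $n$ has at least $J-2m-k_0$ such indices $k$. Each $k$ serves at most
$2m+1$ bad indices, since two bad indices within $2J$ of each other are within
$2m$. So if $J$ is large, the sum in \eqref{sum} is positive. Fix such a $J$. Then
there is $\rho>0$ such that $u_N\ne0$ in the half disk
$H=\{|z|<2\rho,\ \im z>0\}$.

\emph{Step 4: the weights.} Since $(\tau_1,\tau_2)$ was arbitrary, $Q_N$ has no
zeros in $H$, and $f_0^N=Q_{N,0}/Q_N$ takes no real value there. For $\re z>0$,
\[
f_0^N(z)=\int_0^\infty e^{-zt}(e^{t{\bf A}_N})_{0,0}\,dt .
\]
This has a negative derivative on the positive axis, so $\im f_0^N<0$ in $H$. Thus
the zeros in $|x|<2\rho$ are real and $\sigma_0^N(\{x\})\ge0$.

For real $|x|<\rho$ put $\chi_x(z)=1/(z-x)+z/(4\rho^2-xz)$. This function is real
on $\partial H\setminus\{x\}$. By the maximum principle,
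$f_0^N-\sum_{|x|<\rho}\sigma_0^N(\{x\})\chi_x$ has nonpositive imaginary part in
$H$. At $z_0=\rho(1+i)$ we have $-\im\chi_x(z_0)\ge c$ and
$|f_0^N(z_0)|\le1/\rho$. This bounds the sum of the weights.

Finally, at a zero $x$ with $|x|<\rho$,
\[
Q_{N-1}Q_{N,j}=Q_{N-1}Q_{N,j}-Q_NQ_{N-1,j}={\bf v}_m{\bf w}^j,
\]
where ${\bf w}^j$ is the exterior product of the state vectors of $(Q_n)$ and
$(Q_{n,j})$ at time $m$. These vectors are bounded, and
${\bf w}^0={\bf w}_m(x)$ is nonnegative with norm at least $c$. Hence
$|Q_{N,j}(x)|\le C|Q_{N,0}(x)|$. Since
$\sigma_j^N(\{x\})=Q_{N,j}(x)/Q_N'(x)$, the proof is complete.
\end{proof}

\section{Proofs of Theorem \ref{measures}, Theorem \ref{main} and
Theorem \ref{area}}\label{proofs}

\subsection{Proof of Theorem \ref{measures}}

Fix $\varepsilon<\rho/5$. Constants may now depend on the realization of the
rates. By Proposition \ref{separation}, Corollary \ref{close} and the
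Borel--Cantelli lemma, almost surely there is $N_0$ such that the following holds
for $N\ge N_0$, with $\delta_N=N^{-C}<\varepsilon$.
\begin{itemize}
\item Each zero of $Q_N$ or $Q_{N+1}$ of modulus at least $2\varepsilon$ is at
distance at least $\delta_N$ from the other zeros of the same polynomial.
\item All the functions in \eqref{F1} and \eqref{F2} satisfy
$\int_K|F|^{1/16}dA\le e^{-cN}$.
\end{itemize}

Say that a zero $x$ of $Q_N$ and a zero $x'$ of $Q_{N+1}$ are \emph{linked} if
both have modulus at least $3\varepsilon$ and $|x-x'|<\delta_N/4$. Each zero is
linked to at most one zero of each neighbouring degree.

Let $x,x'$ be linked and let $F$ be as in \eqref{F1}. Put $w=\Pi^N_{i,j}(x)$ and
$w'=\Pi^{N+1}_{i,j}(x')$. The function $\Phi(z)=(z-x)(z-x')F(z)$ is holomorphic in
$|z-x|<\delta_N/2$. Since $|\Phi|^{1/16}$ is subharmonic and $\delta_N$ is only
polynomially small, $|\Phi|\le Ce^{-cN}$ on $|z-x|\le\delta_N/3$. Evaluate $\Phi$
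at $x$, and integrate $F$ over the circle $|z-x|=\delta_N/3$. This gives
\begin{equation}\label{link}
|w|\,|x-x'|\le Ce^{-cN},\qquad|w-w'|\le Ce^{-cN}.
\end{equation}
Suppose instead that $x$ is a zero of one of $Q_N,Q_{N+1}$, that
$|x|\ge4\varepsilon$, and that $x$ is linked to no zero of the other. The same
argument applied to $(z-x)F$ shows that the residue at $x$ is at most $Ce^{-cN}$
in modulus.

Let $\chi$ be a Lipschitz function that vanishes on $|z|\le4\varepsilon$ and equals
$1$ on $|z|\ge5\varepsilon$. Divide the zeros of degree at least $N_0$ and modulus
at least $3\varepsilon$ into maximal chains of linked zeros. If a chain $\tau$
contains a zero $x_N$ of $Q_N$, put
\[
W_\tau(N)=\chi(x_N)\big(\sigma_0^N(\{x_N\}),\ldots,\sigma_{m-1}^N(\{x_N\})\big).
\]
Otherwise put $W_\tau(N)=0$. The estimates above give, for all $\tau$ and
$N\ge N_0$,
\[
\|W_\tau(N+1)-W_\tau(N)\|\le Ce^{-cN}.
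\]
So $W_\tau(N)$ has a limit $W_\tau$. If $W_\tau\ne0$, the chain is infinite, and by
\eqref{link} its zeros converge exponentially fast to a point $x_\tau$. Different
such chains have different limits, because their zeros are $\delta_N$ apart.

A chain that starts at degree $k>N_0$ has $\sup_N\|W_\tau(N)\|\le Ce^{-ck}$, and at
most $k$ chains start at degree $k$. Hence
\[
\sum_\tau\sup_N\|W_\tau(N)\|<\infty.
\]
By dominated convergence, the vector measures $(\chi\sigma_j^N)_j$ have bounded
variation and converge weakly to $\sum_{W_\tau\ne0}W_\tau\delta_{x_\tau}$.

Together with Proposition \ref{origin}, this bounds the total variation of
$\sigma_j^N$. Let $\varepsilon\to0$ along a sequence. All weak limit points of
$\sigma_j^N$ then agree on $\C\setminus\{0\}$ and are purely atomic there. They also
agree at $0$, because $\sigma_j^N(\C)=\delta_{0,j}$. By \eqref{residue}, the
measures $\sigma_j^N$ satisfy \eqref{biorth} for $n,r<N$, so the limits $\sigma_j$
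satisfy it for all $n,r$. This proves (1).

At most $k$ infinite chains start at a degree not exceeding $k$, and all the other
chains have $\|W_\tau\|\le Ce^{-ck}$. This proves (2).

Let $x\in\Sigma\setminus\{0\}$ and take $\varepsilon<|x|/6$. Then $x$ is the limit
of a chain $(x_N)$ with $W_\tau\ne0$, and the convergence is exponential. By
\eqref{residue}, $\Pi^N_{n,n}(x_N)\to Q_n(x)\mathcal L_n(x)$ for each $n$. Summing
\eqref{link}, we get
\begin{equation}\label{left}
|\Pi^N_{n,n}(x_N)-Q_n(x)\mathcal L_n(x)|\le Ce^{-cN},\qquad n\le N/2.
\end{equation}
Choose $j$ with $\sigma_j(\{x\})\ne0$, and let $F$ be as in \eqref{F2}. The function
$(z-x_N)^2F(z)$ is holomorphic in $|z-x_N|<\delta_N$. Since $\Pi^N(x_N)$ has rank
one, its value at $x_N$ is
\[
\Pi^N_{0,n}(x_N)\,\Pi^N_{n,j}(x_N)=\sigma_j^N(\{x_N\})\,\Pi^N_{n,n}(x_N).
\]
Subharmonicity now gives
\begin{equation}\label{right}
|\Pi^N_{n,n}(x_N)|\le Ce^{-cN},\qquad N/2\le n<N.
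\end{equation}
Taking $N=2n$ in \eqref{left} and \eqref{right} gives the decay in (3). Letting
$N\to\infty$ in $\operatorname{tr}\Pi^N(x_N)=1$ gives the last identity. \qed

\subsection{Proof of Theorem \ref{main}}

By \eqref{residue}, for $N>\max(n,r,2m)$,
\[
(e^{t{\bf A}_N})_{n,r}=\int e^{xt}Q_n(x)\sum_{j=0}^{m-1}q_{j,r}(x)\,d\sigma_j^N(x).
\]
We have $({\bf A}_N^k)_{n,r}=({\bf A}^k)_{n,r}$ as soon as $N>\max(n+k,r)$, and these
entries are always bounded by $(4b)^k$. So the left side tends to $P_{n,r}(t)$.
Theorem \ref{measures} then gives \eqref{KMformula}. The convergence is absolute and
uniform because $\Sigma$ is bounded, $\re x\le0$ on $\Sigma$, and the $\sigma_j$ have
finite variation.

Every nonzero $x\in\Sigma$ has $\re x<0$. Hence $P_{n,r}(t)\to\mathcal L_r(0)$ as
$t\to\infty$, and $\mathcal L_j(0)=\sigma_j(\{0\})$ for $j<m$. The queue is
irreducible, so it is positive recurrent exactly when these limits are not all zero.
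This proves the second assertion.

If $0\notin\Sigma$, then for $s>0$
\[
\int_0^\infty e^{-st}P_{0,0}(t)\,dt=\sum_{x\in\Sigma}\frac{\sigma_0(\{x\})}{s-x}.
\]
The atoms with $|x|\ge\rho$ contribute a bounded amount. By Proposition
\ref{origin}, the others are negative and have $\sigma_0(\{x\})\ge0$. Letting
$s\downarrow0$ and using monotone convergence proves the last assertion. \qed

\subsection{Proof of Theorem \ref{area}}

Fix $(\lambda,\mu)$ in the support, and put $\alpha=1/\lambda$, $\beta=\mu/\lambda$
and $M=M(\alpha,\beta)$. The eigenvalues of $M$ are the roots of
\begin{equation}\label{algebraic}
\omega+\beta\omega^{-m}=1+\beta+\alpha z.
\end{equation}
They are simple except at the $m+1$ tips of $S(\lambda,\mu)$. We use the known fact
that there is a unique root $\omega_0(z)$ of largest modulus exactly when
$z\notin S(\lambda,\mu)$. It is due to \cite{AKS}; see also
\cite[Theorem 2.2]{DL} with period one, in the variables $\lambda\omega$ and
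$z+\lambda+\mu$.

Let $V$ be an open disk centered on the star whose closure avoids $0$ and the tips.
Then $\omega_0$ has no holomorphic extension to $V$. Otherwise the maximum principle
would give another branch equal to $\zeta\omega_0$, with a constant $\zeta\ne1$.
By \eqref{algebraic}, $\omega_0$ would be constant, which is absurd.

We show that almost surely $V$ contains a point of $\Sigma$. Let $G_n$ be the Cauchy
transform of the measure $Q_n\sum_jq_{j,n}\,\sigma_j$. The map $x\mapsto1/(z-x)$ is
continuous with values in $L^1(V)$. So Theorem \ref{measures} and \eqref{residue}
imply that $G^N_{n,n}\to G_n$ in $L^1(V)$. If $V\cap\Sigma=\emptyset$, then every
$G_n$ is holomorphic in $V$.

Given $L$, divide the states $n\ge m$ into consecutive windows. Each window consists
of a block, a stretch of $L$ states, a center, another stretch of $L$ states, and
another block. Let $n=n(L)$ be the center of the first window in which all the
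parameters of both stretches are within $\eta_L$ of $(\alpha,\beta)$. Choose
$\eta_L>0$ so small that the product over either stretch differs from $M^L$ by at
most $|\omega_0|^L/L$ on $V$. Almost surely $n(L)$ is finite. Its choice does not
involve the centers or the blocks, so Lemma \ref{averaging}(1) and Fatou's lemma give
\begin{equation}\label{normal}
\E\int_V|G_{n(L)}|^{1/2}dA\le C.
\end{equation}

Let $N$ lie beyond the chosen window. Put $\phi={\bf e}^\top M_{N,n+1}$, and let
${\bf u}$ be the state vector of $(Q_k)$ at time $n$. By \eqref{green},
\begin{equation}\label{center}
G^N_{n,n}\;\frac{\phi}{\phi\,{\bf e}}\,M_n\,\frac{{\bf u}}{{\bf e}^\top{\bf u}}
=\alpha_n.
\end{equation}
Fix $z\in V$ off the star. As $L\to\infty$, the matrices $\omega_0^{-L}M^L$ tend to
${\bf r}\,{\bf l}/({\bf l}\,{\bf r})$, where
\[
{\bf r}=(\omega_0^{-m},\ldots,\omega_0^{-1},1)^\top,\qquad
{\bf l}=(-\beta\omega_0^{-1},\ldots,-\beta\omega_0^{-m},1).
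\]
Apply Lemma \ref{block}(2) to the two blocks of the window. The unit vector entering
the first stretch has a pairing with ${\bf l}$ that is bounded away from zero in
probability. The same holds for the unit row vector entering the second stretch from
the right, paired with ${\bf r}$. Therefore the two normalized vectors in
\eqref{center} tend to ${\bf l}$ and ${\bf r}$ in probability, uniformly in $N$. Also
$\E|G^N_{n,n}|^{1/2}\le C$. We compute ${\bf l}M_n{\bf r}$, let $N\to\infty$, and
then let $L\to\infty$. This gives
\[
G_{n}(z)\big(1+\beta_n+\alpha_nz-(\beta_n+m\beta)\,\omega_0^{-m}\big)-\alpha_n
\longrightarrow0,\qquad n=n(L),
\]
in measure on the product of the probability space and $V$. Pass to a subsequence
along which the convergence holds almost everywhere.

By \eqref{normal} and Fatou's lemma, almost surely the integrals
$\int_V|G_{n(L)}|^{1/2}dA$ are bounded along a further, random, subsequence. If
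$V\cap\Sigma=\emptyset$, these functions form a normal family by subharmonicity.
Taking limits, we obtain a holomorphic function $G$ and numbers $\alpha',\beta'>0$
such that
\[
G(z)\big(1+\beta'+\alpha'z-(\beta'+m\beta)\,\omega_0^{-m}\big)=\alpha'
\quad\text{almost everywhere in }V.
\]
Then the bounded function $\omega_0^{-m}$ extends holomorphically to $V$. By
\eqref{algebraic} so does $\omega_0$, a contradiction.

Countably many choices of $(\lambda,\mu)$ and $V$ now prove the first assertion,
since the star depends continuously on $(\lambda,\mu)$. As $(\lambda,\mu)$ ranges
over the support, the center $-\lambda-\mu$ ranges over a set of positive length.
Each star contains a segment of length at least $c$ that starts at its center and has
direction $e^{2\pi i/(m+1)}$. For $m>1$ this direction is not real, so the union of
the stars has positive area. \qed

\end{document}
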